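# Detection boundaries for rare and common segment variants linked by an unknown genealogy

Claude

*Autonomous unpublished manuscript*

## Summary

Existing detection boundaries for recurrent copy number variants treat each variant in isolation. They imply that a variant of constant amplitude cannot be found when its frequency among $N$ samples is well below $N^{-1/2}$. Inherited variants are not isolated, because their carriers share a genealogy. We find the detection boundary when short, sparse segment variants, observed in Gaussian noise, arise on an unobserved neutral coalescent whose mutation rate $\theta$ and recombination rate $\rho$ are of polynomial order in $N$. If the signals do not fade with $N$ and $\rho$ is polynomially smaller than $N\theta$, the boundary is the classical one with the carriers hidden among $N/(\theta+\rho)$ samples instead of $N$. For constant amplitudes, almost all variants rather than half of them can then be discovered once $\theta+\rho\ge N$. For polynomially fading signals we obtain the whole phase diagram apart from two critical surfaces. There, recombination helps up to a threshold, beyond which the benefit of linkage vanishes abruptly. One procedure attains these boundaries knowing only the noise level and a bound on segment length. Polynomial time suffices for the nonfading signals and in an explicit part of the fading regime.

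*Some key words:* Ancestral recombination graph; Copy number variant; Information pooling; Sparse mixture.

## 1. Introduction

A catalogue of the copy number variants in a population should contain the rare variants as well as the common ones. Many variants are too short to be seen in any one sample, so evidence must be pooled across samples (Zhang et al., 2010). Jeng et al. (2013) determined how far pooling can go for a given variant. Building on Ingster (1997), Donoho & Jin (2004) and Cai et al. (2011), they found a detection boundary that changes character at carrier proportion $N^{-1/2}$, and attained it adaptively. Chan & Walther (2015) extended the boundary to exponentially long sequences. Liu et al. (2021) and Pilliat et al. (2023) obtained minimax rates for the related change-point problems.

In these lower bounds, the rest of the sequence says nothing about who carries the variant. Under neutral evolution the logarithms of variant frequencies are spread evenly, so the bounds suggest that half of all variants of constant amplitude stay out of reach however large the study. However, the carriers of an inherited variant descend from one ancestor, and they share other variants too. Common variants may therefore indicate where to look for rare ones.

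This idea is well established in practice. Coin et al. (2010) and Hujoel et al. (2022) use haplotypes to call copy number variants, and Le & Durbin (2011) and Davies et al. (2016) use them in low-coverage sequencing. The closest theoretical work that we know is that of Singh et al. (2010). They show that patterns generated on a fixed balanced tree can be detected below the sparse mixture boundary, and they learn the tree from pairwise covariances of repeated snapshots. Their conditions are sufficient ones. We know of no detection boundary for a population genetic model, where the tree is random, changes along the sequence and is seen only through the variants that are themselves to be discovered.

In this paper we determine that boundary for short, sparse segments in haploid samples related by the neutral coalescent with recombination. It depends on the genealogy through one exponent $\kappa$: the data can confine the carriers of a variant to a group of about $N^{1-\kappa}$ samples, and the classical boundary applies within that group. We compute $\kappa$ for nonfading signals when $\rho$ is polynomially smaller than $N\theta$, and for fading signals at all noncritical rates. The lower bounds apply to every procedure that flags a vanishing fraction of the sequence.

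We also propose a haplotype adaptive segment selection procedure that attains the boundary. One of its steps is an exhaustive search, which is needed only in part of the fading regime. Its familywise error control does not depend on the genealogical model.

## 2. Statistical model and method

### 2·1. Statistical model for inherited segment variants

Sample $i\in\{1,\ldots,N\}$ is measured at probes $t\in\{1,\ldots,T\}$. Variant $k$ occupies an interval $I_k$ of at most $L$ probes and has carrier set $C_k$. We observe

$$X_{it}=\sum_k A_{ik}1_{\{t\in I_k\}}+Z_{it},\tag{1}$$

where the $Z_{it}$ are independent standard normal variables, independent of everything else. Given the variants, the $A_{ik}$ are independent, with $A_{ik}\sim N(\mu_k,\tau^2/|I_k|)$ for $i\in C_k$ and $A_{ik}=0$ otherwise. Put $X_{J,i}=|J|^{-1/2}\sum_{t\in J}X_{it}$ and $a_k=\mu_k|I_k|^{1/2}$. If the segments are disjoint, a carrier has $X_{I_k,i}\sim N(a_k,1+\tau^2)$, as in equation (8) of Jeng et al. (2013).

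The carrier sets come from the coalescent with recombination (Hudson, 1983; Griffiths & Marjoram, 1997). Start with one lineage per sample and go back in time. Each pair of lineages merges at rate 1. Each lineage splits at rate $\rho/2$, at a uniform breakpoint in $[0,1]$, into two parents that supply the positions to the left and to the right of the breakpoint. Following position $x$ gives a tree $\mathcal T_x$, distributed as the coalescent of Kingman (1982).

Variants form a Poisson process with intensity $\theta/2$ per unit of position $x$ and per unit of branch length of $\mathcal T_x$ below its root. A variant is carried by the samples descending from it, and its segment starts at probe $\lceil xT\rceil$. The marks $(|I_k|,\mu_k)$ are independent and identically distributed, independently of all this. The expected number of variants with $j<N$ carriers is $\theta/j$ (Fu, 1995).

As $N\to\infty$ we assume, for fixed $\gamma>0$, $\xi\ge0$ and $c_0>0$, that

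$$\theta=N^{\gamma+o(1)},\quad 1+\rho=N^{\xi+o(1)},\quad L+\log T=N^{o(1)},\quad T\ge N^{2\gamma+c_0}.\tag{2}$$

The last condition makes the segments disjoint with probability tending to one. The intensities obey one of two calibrations, with $r$ and $\tau$ fixed and with deterministic $o(1)$ bounds that are uniform in $k$:

$$\text{strong:}\quad a_k^2=\{2r+o(1)\}\log N,\quad a_k^2+\tau^2\ge N^{-o(1)},\quad r\ge0,\ \tau\ge0;\tag{3}$$

$$\text{weak:}\quad |a_k|=N^{-r+o(1)},\quad 0<r<1/2,\quad \tau=0.\tag{4}$$

These are the nonfading and fading signals, respectively. Constant amplitudes fall under (3) with $r=\tau=0$. We write $s=0$ under (3) and $s=r$ under (4).

A procedure reports a collection of intervals, and it *discovers* variant $k$ if one of them meets $I_k$. For $0<\beta<1$, its power at frequency $N^{-\beta}$ is

$$\Pi(\beta)=\frac{E\,\#\{k: N^{1-\beta}\le|C_k|\le2N^{1-\beta},\ k\text{ is discovered}\}}{E\,\#\{k: N^{1-\beta}\le|C_k|\le2N^{1-\beta}\}}.$$

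We call a procedure *selective* if the fraction of probes within distance $L$ of a reported interval tends to zero in probability. For intervals of length at most $L$, this is much weaker than vanishing familywise error.

### 2·2. Haplotype adaptive segment selection procedure

To test an interval $J$ with $|J|\le L$, we use other probes to list groups of samples that may be related near $J$, and then pool within each group.

Let $\omega=\log(NT)$. Cut the probes into consecutive blocks of length $L$ and assign the blocks cyclically to three classes. The first class that $J$ does not meet is its *spare class*. The window $W(w)$ consists of the probes $t$ of the spare class with $w<t-\min J\le 2w$.

Let $Y$ be either $X$ or the matrix with entries $|X_{it}|-(2/\pi)^{1/2}$. A probe $t$ is *active* in a set $H$ of samples if $|\sum_{l\in H}Y_{lt}|>\omega|H|^{1/2}$.

Given a window $W$, disjoint sets of samples $G$ and $R$, and distinct $i,l\in G$, put $H=G\setminus\{i,l\}$. Let $S$ be the set of probes in $W$ that are active in $H$ but not in $R$. Let $P$ project onto the span of the right singular vectors of the submatrix $Y_{H,S}$ whose singular values exceed $2\lambda$, where $\lambda=\omega(|H|^{1/2}+|S|^{1/2})$. The relatedness score is

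$$Q(i,l)=\langle Y_{i,S},PY_{l,S}\rangle.\tag{5}$$

The following steps are carried out for each $J$.

*Step 1.* Start a list with the set of all samples. Perform Steps 2–4 for every sample $i$, called the seed, for both choices of $Y$ and for every power of two $w\le T$.

*Step 2.* Compute (5) on $W(w)$ with $G$ the whole sample, $R=\emptyset$ and $P$ replaced by the identity. For every $n$, list the group formed by the seed and its $n$ highest-scoring samples.

*Step 3.* For every power of two $g$ with $2\le g\le N$, let $G_0$ be the whole sample and $R_0=\emptyset$. For $j=0,1,\ldots$, while $g^{j+1}\le N$, compute (5) from $G_j$, $R_j$ and $W(wg^j)$. Let $G_{j+1}$ consist of the seed and the highest-scoring members of $G_j$, with $|G_{j+1}|=\lceil N/g^{j+1}\rceil$. Put $R_{j+1}=G_j\setminus G_{j+1}$, and list $G_{j+1}$.

*Step 4.* For every power of two $K\le\exp(\omega^2)$, fit $X$ on the spare class by least squares over the set $\mathcal M_K$ defined below. For every radius, list the group of samples whose fitted rows on $W(w)$ lie within that Euclidean distance of the seed's fitted row.

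*Step 5.* Let $p(z)=\mathrm{pr}\{|N(0,1)|>z\}$. Report $J$ if, for some listed $G$ and some $z\in\{1,\ldots,\lceil\omega\rceil\}$,

$$\Big|\sum_{l\in G}X_{J,l}\Big|>\omega|G|^{1/2}\quad\text{or}\quad \sum_{l\in G}1_{\{|X_{J,l}|>z\}}>|G|p(z)+\omega\{|G|p(z)\}^{1/2}+\omega^2.\tag{6}$$

A matrix in $\mathcal M_K$ is specified by a sequence of at most $K+1$ rooted binary trees on the samples, each obtained from the previous one by pruning and regrafting one subtree. The matrix has at most $K$ nonzero columns. Each of these is the indicator of a clade of one of the trees, multiplied by an element of $[-1,1]\cap N^{-1}\mathbb Z$.

*Remark 1.* Step 3 descends the genealogy. Common variants identify a subpopulation, within which rarer variants are common and identify a smaller one. Discarding the probes active in $R_j$ removes the variants shared by the whole parent group, which would add only noise. The projection is a singular value threshold of the type studied by Chatterjee (2015). The second test in (6) is a form of higher criticism.

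*Remark 2.* Step 4 is an exhaustive search. Without it, the procedure runs in time polynomial in $N$ and $T$.

## 3. Optimal adaptivity of the haplotype adaptive segment selection

### 3·1. Familywise error control

The groups used to test $J$ are built without looking at $J$. Error control therefore requires no genealogical assumption.

**Theorem 1.** *Assume (1), with arbitrary segments, carriers and amplitudes independent of the noise. If $NT$ is large enough, the probability that some reported interval meets no segment is at most $\exp(-\omega^2/4)$.*

All proofs are given in the Appendix.

### 3·2. Detection boundary and power

Let $\psi(u)=(u^{1/2}-r^{1/2})_+^2/(1+\tau^2)$. For $0\le b\le1$, define

$$\beta^*(b)=\begin{cases}\displaystyle\max_{0\le u\le1-b}\{(1+b+u)/2-\psi(u)\},&\text{under (3)},\\[2mm] (1+b)/2-r,&\text{under (4)}.\end{cases}\tag{7}$$

The value $\beta^*(0)$ is the boundary of Jeng et al. (2013), solved for the frequency exponent. More generally, $\beta^*(b)$ is that boundary for $N^{1-\beta}$ carriers hidden among $N^{1-b}$ samples.

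The parameters are in the *linked phase* if

$$\gamma>2s\quad\text{and}\quad\xi<\gamma+1-2s.$$

They are in the *unlinked phase* if (4) holds and either $\gamma<2r$ or $\xi>\gamma+1-2r$. Define

$$\kappa=\begin{cases}\min\{1-2s,\ \max(\gamma-2s,\ \xi)\},&\text{in the linked phase},\\ 0,&\text{in the unlinked phase}.\end{cases}\tag{8}$$

The next two theorems show that in either phase the detection boundary is $\beta^*(\kappa)$.

**Theorem 2.** *Assume the model of §2·1, with (2) and either (3) or (4), in the linked or unlinked phase. If $\beta^*(\kappa)<\beta<1$, every selective procedure has $\Pi(\beta)\to0$, even if it knows all the model parameters. If it decides whether to report $J$ from the data in $J$ alone, for $|J|\le L$, the same holds for $\beta^*(0)<\beta<1$.*

**Theorem 3.** *Under the same model assumptions, the procedure of §2·2 is selective and has $\Pi(\beta)\to1$ for $0<\beta<\beta^*(\kappa)$. This remains true without Step 4, and hence in polynomial time, in each of the following cases:*

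*(a) the signals are strong;*

*(b) the signals are weak, and $\kappa=0$, or $\xi<\gamma-2r$, or $\gamma-\xi+\kappa>4r$.*

The terms of (8) have simple meanings. Samples with a common ancestor at time $N^{-b}$ number about $N^{1-b}$. New mutations separate their mean vectors by squared distance $N^{\gamma-2s-b}$, which is visible when $b<\gamma-2s$. When $b<\xi$, recombination also separates them, by attaching different flanking haplotypes. The cap $1-2s$ is reached when a whole group of carriers is barely detectable. At the cap $\beta^*(\kappa)=1-2s$, which could not be improved even if the carriers were disclosed.

## 4. Application to variant catalogues

The boundary also gives the fraction of the catalogue that can be recovered. Define the completeness of a procedure as the expected number of variants it discovers divided by the expected number of variants.

**Corollary 1.** *Under the assumptions of Theorem 2, the largest limiting completeness of a selective procedure is $\beta^*(\kappa)$, and the procedure of §2·2 attains it. For selective rules that examine each interval separately, the limiting completeness is at most $\beta^*(0)$.*

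Consider constant amplitudes with $\xi<\gamma+1$. Examining intervals separately recovers at most half of the variants, whereas the optimal fraction is $\min[1,\{1+\max(\gamma,\xi)\}/2]$. For $\theta+\rho\le N$, the critical frequency is $\{N(\theta+\rho)\}^{-1/2}$ up to a factor $N^{o(1)}$. Rarer variants benefit too. With $\tau=0$ and $\kappa=1/2$, a variant of frequency $N^{-7/8}$ requires $r>1/8$, against $r>(1-8^{-1/2})^2\approx0{\cdot}42$ in isolation.

For weak signals with $\gamma=\xi\ge1$, the optimal completeness is $1-2r$. This equals the value for known carriers and is twice the bound for separate intervals. We attain it in polynomial time when $r<1/6$. For fixed $\gamma>2r$, the optimal completeness is nondecreasing in $\xi$ until $\xi=\gamma+1-2r$, where it drops from $1-2r$ to $1/2-r$.

These results are asymptotic and concern a haploid, neutral population of constant size. We have not assessed the procedure on data. We leave open the critical surfaces, strong signals with $\xi\ge\gamma+1$, and whether Step 4 can always be replaced by a polynomial-time method.

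## Appendix

### Proof of Theorem 1

Suppose that $J$ meets no segment. The $X_{J,l}$ are then independent standard normal variables, independent of the list for $J$. By the Gaussian tail bound and Bernstein's inequality, each inequality in (6) holds with probability at most $2\exp(-3\omega^2/8)$. The procedure examines $(NT)^{O(1)}=\exp\{O(\omega)\}$ inequalities, so a union bound completes the proof. ∎

### Genealogical preliminaries

Below, $c$ denotes a positive constant that may change between occurrences, and *with high probability* means with probability tending to one. The length of $\mathcal T_x$ has second moment $O(\log^2N)$. Hence the expected number of pairs of variants within $3L$ probes of each other is $O(\theta^2L\log^2N/T)=o(1)$. We work on the event that there are no such pairs and that no segment overruns probe $T$.

Fix a position $x$ and a seed $i$. Let $C(v)$ be the set of samples whose lineages at $x$ have joined that of $i$ by time $v$. Its *subtree* is the union of these lineages up to time $v$.

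**Lemma A1.** *For $j<N$, $\mathrm{pr}\{|C(v)|=j\}\le16j/(Nv)^2$. Also $E|C(v)|\le1+Nv$, and for $v\le1$ the subtree has expected length $O(v\log N)$.*

*Proof.* Let $D+1$ be the number of lineages at time $v$. Then

$$\frac{d}{dv}ED^2=-E\{D(D+1)(2D-1)/2\}\le-ED^3\le-(ED^2)^{3/2},$$

so $ED^2\le4/v^2$. Given $D$, the block sizes in random order are uniform on the compositions of $N$ into $D+1$ parts (Kingman, 1982). A given part equals $j<N$ with probability at most $D/(N-1)$. Size biasing gives

$$\mathrm{pr}\{|C(v)|=j\}\le jE\{D(D+1)\}/\{N(N-1)\}\le16j/(Nv)^2.$$

Any given lineage joins that of the seed within time $v$ with probability at most $v$. This bounds $E|C(v)|$. It also bounds the expected length by $\int_0^v\{1+v\min(N,1+2/w)\}\,dw=O(v\log N)$. ∎

Write $B(b)=C(N^{-b})$ for $0<b<1$. For $b\le0$, let $B(b)$ be the whole sample, with subtree $\mathcal T_x$. By Lemma A1, for each fixed $b\in[0,1)$, with high probability

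$$|B(b)|=N^{1-b+o(1)}.\tag{A1}$$

**Lemma A2.** *Let $V\ni x$ be an interval of positions of length $O(N^{-\alpha})$, and let $\xi-\alpha<b<1$. With high probability, the members of $B(b)$ have the same subtree at all positions in $V$. Every variant in $V$ is then carried by all or none of $B(b)$, or lies on that subtree. With high probability at most $N^{\gamma-\alpha-b+o(1)}$ variants are of the last kind.*

*Proof.* The subtree has expected length at most $N^{-b+o(1)}$. Given the lineages at $x$, recombinations fall on them at rate $\rho/2$ with uniform breakpoints. The expected number on the subtree with breakpoint in $V$ is thus at most $N^{\xi-\alpha-b+o(1)}\to0$. Markov's inequality bounds the number of variants. ∎

Fix $\beta\in(0,1)$ and put $m=N^{1-\beta}$. For $y>0$, the *planted model* adds one variant to the model of §2·1, whose variants we call the background. The new variant has a uniform position $x$, an independent mark and carrier set $C=C(ym/N)$, for a uniformly chosen seed $i$. Denote its segment by $I$ and its intensity by $a$. With high probability, no background segment is within distance $L$ of $I$. Let $\mathcal A=\{m\le|C|\le2m\}$.

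**Lemma A3.** *Let $\mathcal F$ be a property of a variant and the data. Suppose that, for every $y$, the probability that $\mathcal A$ holds and the planted variant has property $\mathcal F$ tends to zero. Then the expected number of variants with $m\le|C_k|\le2m$ and property $\mathcal F$ is $o(\theta)$.*

*Proof.* A sum over the lineages at a given time is a sum over seeds, weighted by reciprocal block size. The Mecke formula for Poisson processes therefore gives the expected number as

$$\frac\theta2\int_0^\infty E_y\Big(\frac m{|C|}1_{\mathcal A\cap\mathcal F}\Big)\,dy,$$

where $E_y$ refers to the planted model. By Lemma A1 the integrand is at most $\min(1,48/y^2)$, so dominated convergence applies. ∎

The denominator of $\Pi(\beta)$ is asymptotic to $\theta\log2$. It thus suffices to study the planted variant on $\mathcal A$, for fixed $y$.

### Proof of Theorem 2

Let $\mathrm{pr}_0$ denote the planted model with the planted signal erased. Under $\mathrm{pr}_0$ the data follow §2·1 and are independent of $I$. A selective procedure then reports an interval meeting $I$ with probability $o(1)$. It is therefore enough to show that, uniformly over events $\mathcal F$ determined by $(I,X)$,

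$$\mathrm{pr}(\mathcal A\cap\mathcal F)\le\mathrm{pr}_0(\mathcal F)+o(1).\tag{A2}$$

We condition throughout on $x$ and the planted mark. Let $f$ be the density ratio of $N(a,1+\tau^2)$ to $N(0,1)$. Given $C$, the likelihood ratio of the data in $I$ is $\prod_{l\in C}f(X_{I,l})$.

*Case 1: the linked phase with $\kappa=1-2s$.* For strong signals $\beta^*(\kappa)=1$, and there is nothing to prove. For weak signals $\beta>1-2r$. Given all the variants and their carriers, the Kullback–Leibler divergence is $|C|a^2/2$. This tends to zero on $\mathcal A$, proving (A2).

*Case 2: the linked phase with $\kappa<1-2s$, or weak signals with $\gamma<2r$.* In the first situation, use the continuity of (7) to choose $b\in(\kappa,\beta)$ with $\beta^*(b)<\beta$. In the second, take $b=0$. Put $B=B(b)$, $n=|B|$ and $m'=|C|$. Then $C\subset B$ for large $N$, and $m'/n\to0$ on $\mathcal A$ by (A1).

Apply Lemma A2 with $\alpha=0$, or count all the variants when $b=0$. With high probability, for strong signals the members of $B$ carry identical background variants. For weak signals their background mean vectors $M_l$ are within squared distance $N^{-c}$ of each other.

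By exchangeability, relabelling the members of $B$, including the seed, by an independent uniform permutation preserves the planted model. Condition on the genealogy and variants before relabelling, and on the data outside $I$. For strong signals the permutation is still uniform. For weak signals, a transposition changes its log posterior probability by a quantity of the form

$$\langle M_h-M_{h'},X_l-X_{l'}\rangle\qquad(h,h',l,l'\in B),$$

computed outside $I$. With high probability all these quantities are $O(\omega N^{-c/2})$. In both cases, two values of $C$ that differ by exchanging one element have conditional probabilities within a factor of 2.

Take $D\subset B$ and $l\in B\setminus D$. Summing this comparison over the samples with which $l$ can be exchanged gives

$$(n-m')\,\mathrm{pr}(D\cup\{l\}\subset C)\le2m'\,\mathrm{pr}(D\subset C).$$

Hence $\mathrm{pr}(D\subset C)\le\{2m'/(n-m')\}^{|D|}$. For a conditionally independent copy $C'$ and any $\nu\ge1$, expansion over the subsets of $C'$ yields

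$$E\nu^{|C\cap C'|}\le\exp\{2(m')^2(\nu-1)/(n-m')\}.\tag{A3}$$

For weak signals, the left side with $\nu=\exp(a^2)$ is the second moment of the conditional likelihood ratio. The exponent on the right is $N^{1+b-2\beta-2r+o(1)}\to0$, which proves (A2).

For strong signals we truncate, following Ingster (1997). Let $\tilde f(z)=f(z)1_{\{z^2\le2(1-b)\log N\}}$. Replacing $f$ by $\tilde f$ changes the likelihood ratio in $L^1$ by at most $N^{1-\beta-\psi(1-b)+o(1)}$. This tends to zero because $\beta>\beta^*(b)\ge1-\psi(1-b)$. Substituting $z^2=2u\log N$ gives

$$E_0\tilde f^2\le N^{\max_{0\le u\le1-b}\{u-2\psi(u)\}+o(1)}.$$

Take $\nu=\max(1,E_0\tilde f^2)$ in (A3). The truncated ratio then has second moment at most $\exp[N^{2\{\beta^*(b)-\beta\}+o(1)}]\to1$. Its mean also tends to one, and (A2) follows.

For a rule that examines intervals separately, discovery depends only on the probes within distance $L$ of $I$. With high probability these contain no background variant. The same argument, with $b=0$ and $C$ uniform, proves the last assertion of the theorem.

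*Case 3: weak signals with $\xi>\gamma+1-2r$.* Here $\beta>1/2-r$. Choose $\epsilon\in(0,\gamma)$ so small that $\delta=N^{-\gamma-\epsilon}$ and $\rho'=\rho\delta$ satisfy $\rho'/(Na^2)\to\infty$. With high probability $V=(x-\delta,x+\delta)$ lies in $[0,1]$ and contains no background variant. We may therefore delete the background variants in $V$ from both models.

Let $\mathcal G$ reveal the whole ancestral graph and all the breakpoints, except that for breakpoints in $V$ it reveals only that they lie in $V$. It determines every tree outside $V$, so the background data are independent of $C$ given $\mathcal G$. Let

$$\mathcal L=E\Big\{1_{\mathcal A}\prod_{l\in C}f(X_{I,l})\Big\},$$

where the expectation is over the law of $C$ given $\mathcal G$. Then $\mathrm{pr}(\mathcal A\cap\mathcal F)=E_0(\mathcal L1_{\mathcal F})$, and

$$E_0\{\mathcal L-\mathrm{pr}(\mathcal A\mid\mathcal G)\}^2=E\{1_{\mathcal A}1_{\mathcal A'}(e^{a^2|C\cap C'|}-1)\},\tag{A4}$$

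where $(C',\mathcal A')$ is a copy of $(C,\mathcal A)$ that is independent of it given $\mathcal G$. It suffices to show that (A4) tends to zero.

Given $\mathcal G$, each hidden breakpoint falls to the left or right of $x$ by a fair coin toss, and the two copies use independent coins. A lineage ancestral to both copies therefore separates them at rate $\rho'/2$. Thus $C$ and $C'$ are the blocks, at time $v=ym/N$, of two independent seeds at the two loci of a two-locus coalescent with recombination parameter $\rho'$.

Colour each block at each locus independently with probability $m/N$. Let $n_1,n_2,n_{12}$ count the samples coloured at the first locus, at the second and at both. We use the moment duality with the two-locus Wright–Fisher diffusion (see Mano, 2013). It states that the colours are distributed as $N$ independent draws from a population with frequencies $(p_1,p_2,p_{12})$, obtained by running the following diffusion for time $v$. Initially $p_1=p_2=m/N$ and $\Delta=p_{12}-p_1p_2=0$. The processes $p_1,p_2$ are martingales with covariation rate $\Delta$, and $p_{12}$ has drift $-\rho'\Delta/2$. Each of the three frequencies $p$ has variance rate $p(1-p)$.

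Put $F=\Delta-p_1^2-p_2^2$ and $\Sigma=p_{12}+p_1^2+p_2^2$. For $0\le w\le v$, let $\Lambda(w)=2Na^2e^{-\rho'(v-w)/4}$. When $\rho'\ge8$, the drift of $\Lambda F$ is at most

$$-\Lambda\{(1+\rho'/4)\Delta+(\rho'/4)(p_1^2+p_2^2)\}\le-\Lambda\rho'\Sigma/16.$$

Its variance rate is at most

$$3\Lambda^2\{p_{12}+(2p_1+p_2)^2+(p_1+2p_2)^2\}\le30\Lambda^2\Sigma.$$

Since $\Lambda=o(\rho')$, Itô's formula shows that $e^{\Lambda F}$ is a supermartingale for large $N$. Initially $F\le0$, and always $2F\ge2p_{12}-3p_1^2-3p_2^2$. Hence at time $v$

$$E\exp\{Na^2(2p_{12}-3p_1^2-3p_2^2)\}\le1.\tag{A5}$$

Let $h=\log N$ and $\mathcal H=\{n_1\le hm,\ n_2\le hm\}$. On $\mathcal H$,

$$n_{12}\le(n_{12}-5p_1n_1-5p_2n_2)+5hm(p_1+p_2).$$

Apply $e^z\le1+z+z^2$, valid for $|z|\le1$, to each of the $N$ draws. Since $a\to0$,

$$E\{e^{a^2(n_{12}-5p_1n_1-5p_2n_2)}\mid p_1,p_2,p_{12}\}\le\exp\{Na^2(2p_{12}-4p_1^2-4p_2^2)\}.$$

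Also $5hm(p_1+p_2)\le N(p_1^2+p_2^2)+13h^2m^2/N$. With (A5) and $\beta>1/2-r$, this gives

$$E(e^{a^2n_{12}}1_{\mathcal H})\le\exp(13a^2h^2m^2/N)\to1.$$

Markov's inequality gives $\mathrm{pr}(\mathcal H)\ge1-2/h$. Therefore $E\{(e^{a^2n_{12}}-1)1_{\mathcal H}\}\to0$.

Let $D,D'$ range over the blocks of size at most $2m$ at the two loci. By superadditivity, $e^{a^2n_{12}}-1$ is at least the sum of $e^{a^2|D\cap D'|}-1$ over the coloured pairs. Given the genealogy, the probability that a given pair is coloured and $\mathcal H$ holds is at least $(m/N)^2/2$, again by Markov's inequality. The two seeds select that pair with probability at most $4(m/N)^2$. Hence (A4) is at most $8E\{(e^{a^2n_{12}}-1)1_{\mathcal H}\}\to0$. ∎

### Proof of Theorem 3

Selectivity follows from Theorem 1 and (2). We work in the planted model with $J=I$, taking $Y=X$ for weak signals and the transformed matrix for strong ones.

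Condition on the genealogy, variants and marks, and write $Y=M+U$, where $M$ is the mean. For $t\in I_k$ we have $M_{lt}=d_k1_{\{l\in C_k\}}$, and $M$ vanishes elsewhere. Uniformly in $k$,

$$|d_k|=N^{-s+o(1)}.$$

For strong signals this follows from $c\min(1,\mu_k^2+\tau^2/|I_k|)\le d_k\le|\mu_k|+\tau$. A variant meeting a window thus contributes $N^{-2s+o(1)}$ to the squared norm of a carrier's row on that window.

The rows of $X$ are independent and Gaussian, with covariance at most $1+\tau^2$ times the identity. Gaussian concentration for Lipschitz functions gives, for every vector $z$,

$$E\exp\langle z,U_l\rangle\le\exp\{(1+\tau^2)\|z\|^2/2\}.\tag{A6}$$

**Lemma A4.** *Suppose that $G$ and $R$ are independent of the noise in $W$. With high probability, the following hold simultaneously for all $l$ in (5).*

*(a) A probe active in $H$ has a carrier in $H$, and a probe with $|\sum_{h\in H}M_{ht}|>2\omega|H|^{1/2}$ is active in $H$. The same holds for $R$.*

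*(b) $\|U_{H,S}\|_{\rm op}\le\lambda$.*

*(c) Whether $P$ is the spectral projection or the identity,*

$$|Q(i,l)-\langle M_{i,S},PM_{l,S}\rangle|\le\omega\|M_{i,S}\|+\omega\|M_{l,S}\|+\omega^2(\operatorname{rank}P)^{1/2}.$$

*Proof.* Part (a) follows from (A6) and a union bound. For fixed $S$, a $1/4$-net argument bounds the failure probability in (b) by $9^{|H|+|S|}e^{-c\lambda^2}$. This can be summed over $l$ and over the at most $T^{|S|}$ sets of each size. For (c), $U_i$, $U_l$ and $(S,P)$ are independent. Apply (A6) to the two linear terms, to the coordinates of $PU_{l,S}$ in an orthonormal basis of the range of $P$, and to $\langle U_{i,S},PU_{l,S}\rangle$. ∎

The main step is to show that the list contains a small group rich in carriers.

**Lemma A5.** *In the linked phase, let $b<\kappa$ be sufficiently close to $\kappa$, and let $\eta>0$. With high probability, some listed group $G$ has $|G|\le N^{1-b+\eta}$ and contains at least half of $C\cap B(b)$. Step 4 is not needed if $\xi<\gamma-2s$ or $\gamma-\xi+\kappa>4s$.*

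*Proof.* We may take $b>0$ and $\eta$ small. Part 1 treats $\xi<\gamma-2s$, and Parts 2–4 treat $\xi\ge\gamma-2s$.

*Part 1: descending the genealogy.* Choose $\alpha$ with $\max(\xi,b)<\alpha<\gamma-2s$, and then $\epsilon>0$ with

$$20\epsilon<\min\{\eta,\ b,\ \alpha-\max(\xi,b),\ \gamma-2s-\alpha,\ 1-2s-b\}.$$

Consider Step 3 with $w\asymp TN^{-\alpha}$ and $g\asymp N^\epsilon$. Put $\mathcal E=N^{\gamma-\alpha-2s}\ge N^{20\epsilon}$. We show by induction that, for each of the finitely many $j$ with $j\epsilon+\epsilon/2\le b$, with high probability

$$B(j\epsilon+\epsilon/2)\subset G_j\subset B(j\epsilon-\epsilon/2).\tag{A7}$$

The last such group contains $B(b)$ and has size at most $N^{1-b+\eta}$, as required.

The case $j=0$ is immediate. Assume (A7) up to $j$. The windows are more than $L$ probes apart, so $G_j$ and $R_j$ are independent of the noise in $W=W(wg^j)$. Put

$$B^+=B(j\epsilon-2\epsilon),\qquad B^-=B(j\epsilon+8\epsilon),\qquad n=|G_j|\asymp N^{1-j\epsilon}.$$

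Then $B^-\subset G_j$ and $G_j\cup R_j\subset B^+$. Lemma A2 applies to both $B^+$ and $B^-$, with $\alpha-j\epsilon$ in place of $\alpha$.

By Lemma A4(a), every probe in $S$ has a carrier in $B^+$. Its variant is not carried by all of $B^+$. Indeed, for $j=0$ there is no such variant, and for $j\ge1$ its probes would be active in $R_j$, because $|R_j|\ge n\ge N^{2s+20\epsilon}$. Thus all selected variants lie on the subtree of $B^+$. Lemma A2 gives

$$|S|\le\mathcal EN^{2s+3\epsilon},\qquad\max_h\|M_{h,S}\|^2\le\mathcal EN^{3\epsilon},\qquad\lambda^2\le n\mathcal EN^{-16\epsilon}.\tag{A8}$$

By Lemma A4(b) and Weyl's inequality,

$$\operatorname{rank}P\le\|M_{H,S}\|_F^2/\lambda^2\le\mathcal EN^{3\epsilon},\qquad\|M_{H,S}(\mathrm{Id}-P)\|_{\rm op}\le3\lambda.$$

The variants on the subtree of $B^-$ contribute at most $\mathcal EN^{-8\epsilon+o(1)}$ to any squared row norm. Hence the rows in $B^-$ are within that squared distance of the seed's row. By (A1), $H$ contains $nN^{-8\epsilon+o(1)}$ of these rows. Averaging them gives

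$$\|(\mathrm{Id}-P)M_{i,S}\|\le\mathcal E^{1/2}N^{-4\epsilon+o(1)}+3\lambda|B^-\cap H|^{-1/2}\le\mathcal E^{1/2}N^{-4\epsilon+o(1)}.\tag{A9}$$

Let $S_0$ be the set of probes in $W$ that are not active in $R_j$; it does not depend on $l$. Put $q(l)=\langle M_{i,S_0},M_{l,S_0}\rangle$. A probe carried by all of $B^-$ is active in $H$, since $n^{1/2}N^{-s-8\epsilon}\ge N^{2\epsilon}$. The probes of $S_0\setminus S$ carried by the seed therefore come from the subtree of $B^-$. Combining this with (A8), (A9) and Lemma A4(c), we obtain

$$\max_{l\in G_j\setminus\{i\}}|Q(i,l)-q(l)|\le\mathcal EN^{-2\epsilon}.\tag{A10}$$

Take $b'=j\epsilon+\epsilon/2$ or $b'=j\epsilon+5\epsilon/4$. Consider the variants that start in $W$, lie on the seed's lineage and have ages in $(N^{-b'-\epsilon/4},N^{-b'}]$. The positions giving a start in $W$ have measure of order $N^{j\epsilon-\alpha}$. At each position the root is younger than $N^{-b'}$ with probability at most $N^{-b'}$, so with high probability it is older at half of these positions or more. The number of these variants is then Poisson with mean at least $N^{\gamma-\alpha-5\epsilon/4-o(1)}$. By (A7) they have no carriers in $R_j$, so their probes in $W$ belong to $S_0$.

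Within $B^+$, a variant on the seed's lineage is carried exactly by the samples that joined the seed before the age of that variant. Consequently, for $l\in B(b'+\epsilon/4)$ and $l'\in G_j\setminus B(b')$,

$$q(l)-q(l')\ge\mathcal EN^{-5\epsilon/4-o(1)}.$$

By (A10), every such $l$ outranks every such $l'$. For the first choice of $b'$, the set $B(b'+\epsilon/4)\subset G_j$ is larger than $G_{j+1}$ by (A1), so $G_{j+1}\subset B(b')$. For the second, $B(b')$ is smaller than $G_{j+1}$, so $B(b'+\epsilon/4)\subset G_{j+1}$. These two inclusions are (A7) for $j+1$.

*Part 2: separation by recombination.* Now $\kappa=\min(1-2s,\xi)$, and $\gamma-\xi+\kappa>0$. Choose $\alpha$ with $b-\eta/2<\xi-\alpha<b$. For $b$ close to $\kappa$ and $\eta$ small, $0<\alpha<\gamma$. Take $W=W(w)$ with $w\asymp TN^{-\alpha}$, and put $\mathcal E=N^{\gamma-\alpha-2s}$. Norms and inner products of rows now refer to $W$. By Lemma A2, with high probability

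$$\max_{l\in B(b)}\|M_l-M_i\|^2\le\mathcal EN^{-b+o(1)}.\tag{A11}$$

Let $V$ be the set of positions giving a start in $W$; its measure is $|V|\asymp N^{-\alpha}$. Say that $l$ is *near* $i$ if at most $\theta|V|/8$ variants in $V$ are carried by $i$ but not by $l$. If $l$ is not near $i$, then

$$\|M_i-M_l\|^2\ge\|M_i\|^2-\langle M_i,M_l\rangle\ge\mathcal EN^{-o(1)}.\tag{A12}$$

Given the genealogy, the count defining nearness is Poisson with mean $(\theta/2)\int_Vv_{il}(x')\,dx'$, where $v_{il}(x')$ is the coalescence time of $i$ and $l$ at $x'$. For $l\ne i$ these times have mean 1. Their covariance at positions a distance $z/\rho$ apart is

$$\frac{z+18}{z^2+13z+18}\le\frac2{1+z}$$

(Griffiths, 1981; Hudson, 1983). By Chebyshev's inequality, the integral is below $|V|/2$ with probability at most $N^{\alpha-\xi+o(1)}$. Otherwise nearness has probability at most $\exp(-c\theta|V|)$. Markov's inequality now shows that, with high probability,

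$$\text{at most }N^{1-b+\eta/2}\text{ samples are near the seed.}\tag{A13}$$

*Part 3: pairwise comparison.* Suppose that $\gamma-\xi+\kappa>4s$. We can then arrange that $\gamma-\alpha>4s$. In Step 2, $|S|\le N^{\gamma-\alpha+o(1)}$ and all squared row norms are at most $\mathcal EN^{o(1)}$. The error in Lemma A4(c) is therefore at most $N^{(\gamma-\alpha)/2+o(1)}\le\mathcal EN^{-c}$.

A variant with an inactive probe has at most $N^{1/2+s+o(1)}$ carriers. By the frequency spectrum $\theta/j$ and exchangeability, the expected number of such variants in $W$ carried by the seed is at most $N^{\gamma-\alpha-1/2+s+o(1)}$. Since $s<1/2$,

$$\max_{l\ne i}|Q(i,l)-\langle M_i,M_l\rangle|\le\mathcal EN^{-c}.$$

By (A11) and (A12), every member of $B(b)$ is near the seed and outranks every sample that is not. By (A13), Step 2 lists a group of the required size containing $B(b)$. This part applies whenever the signals are strong and $\xi\ge\gamma$.

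*Part 4: least squares.* It remains to treat weak signals. As the position moves along $[0,1]$, the local tree changes by single prune-and-regraft moves (Wiuf & Hein, 1999). Their expected number is at most $\rho\sum_{j<N}j^{-1}$ (Hudson & Kaplan, 1985). For a suitable $K=N^{\max(\gamma,\xi)+o(1)}$, with high probability, rounding the amplitudes in the background mean matrix $M$ on any one class gives some $M^\circ\in\mathcal M_K$ with $\|M-M^\circ\|_F^2\le K/N$.

There are at most $(2N)^N$ initial trees and $(2N)^2$ choices for each move. Counting the columns as well gives $\log|\mathcal M_K|=O\{(N+K)\omega^2\}$. The least squares fit satisfies

$$\|\hat M-M^\circ\|_F\le2\|M-M^\circ\|_F+2\max_{M'\in\mathcal M_K\setminus\{M^\circ\}}\frac{\langle Z,M'-M^\circ\rangle}{\|M'-M^\circ\|_F}.$$

A Gaussian union bound shows that, with high probability, on each of the three classes

$$\|\hat M-M\|_F^2\le N^{\max(1,\gamma,\xi)+o(1)}\le N^{1+\gamma-2s-c_1}$$

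for some $c_1\in(0,b)$. The last inequality uses $s<1/2$ and the two conditions defining the linked phase.

These three fits to the background data do not depend on $x$ or on the seed, and Step 4 computes one of them. A given probe falls in $W$ with probability $O(N^{-\alpha})$ over $x$. Hence, with high probability, the average over rows of the squared error on $W$ is at most $\mathcal EN^{-c_1+o(1)}$.

Put $\delta^2=\mathcal EN^{-c_1/2}$, and call $l$ *well fitted* if $\|\hat M_l-M_l\|\le\delta$. All but a vanishing fraction of the samples are well fitted. The set $C\cap B(b)$ is the seed's block in a partition that does not depend on the seed, so a uniform member of it is uniform on the whole sample. With high probability, therefore, the seed and at least half of $C\cap B(b)$ are well fitted. By (A11), these samples belong to the listed group

$$\Gamma_i=\{l:\|\hat M_l-\hat M_i\|\le3\delta\}.$$

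Call a sample *regular* if it is well fitted and at most $N^{1-b+\eta/2}$ samples are near it. If $h,h'$ are regular and $\Gamma_h\cap\Gamma_{h'}\ne\emptyset$, then $\|M_h-M_{h'}\|\le8\delta$, so $h'$ is near $h$ by (A12). Every sample therefore lies in at most $N^{1-b+\eta/2}$ groups with regular centres. Averaging over the seed gives

$$E(|\Gamma_i|1_{\{i\text{ regular}\}})\le N^{1-b+\eta/2}.$$

The seed is regular with high probability by (A13), and Markov's inequality proves the lemma. ∎

We now complete the proof of Theorem 3. In the unlinked phase, take $G$ to be the whole sample. On $\mathcal A$ its standardized sum has variance 1 and absolute mean $N^{1/2-\beta-r+o(1)}\gg\omega$, so $I$ is reported with high probability.

In the linked phase, write $\beta^*=\beta^*(\kappa)$ and note that $\beta^*\ge\kappa$. Choose $b$ in Lemma A5 with $\kappa-b<\beta^*-\beta$, and take $\eta<\kappa-b$. Then $\beta'=\max(\beta,b)$ satisfies

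$$\zeta=\beta^*-\beta'-(\kappa-b+\eta)/2>0.$$

On $\mathcal A$, the group $G$ of Lemma A5 contains at least $N^{1-\beta'-o(1)}$ carriers with high probability. Given the genealogy, variants and marks, it is independent of the data in $I$.

For weak signals, the standardized sum over $G$ has variance 1 and absolute mean at least

$$N^{1-\beta'-r-(1-b+\eta)/2-o(1)}=N^{\zeta-o(1)}.$$

The first test in (6) thus rejects with high probability.

For strong signals, let $u$ attain the maximum defining $\beta^*(\kappa)$. Comparison with $u=0$ shows that $\psi(u)\le u/2$. Take $z=\lceil(2u\log N)^{1/2}\rceil$ if $u>0$, and $z=1$ if $u=0$. Then $p(z)=N^{-u+o(1)}$. For a carrier, the probability that $|X_{I,l}|>z$ exceeds $p(z)$ by at least $N^{-\psi(u)-o(1)}$; when $u=0$ this uses $a^2+\tau^2\ge N^{-o(1)}$.

The mean of the count in (6) therefore exceeds $|G|p(z)$ by some $D\ge N^{1-\beta'-\psi(u)-o(1)}$. The excess required by (6) is at most $N^{(1-b+\eta-u)/2+o(1)}$, which is smaller by a factor of at least $N^{\zeta-o(1)}$. The count has variance at most $|G|p(z)+D$, so by Chebyshev's inequality the test rejects with high probability. Lemma A3 now gives $\Pi(\beta)\to1$. ∎

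### Proof of Corollary 1

A variant with at least two carriers is counted in $\Pi(\beta)$ for a set of $\beta$ of length $\log2/\log N$. The expected number of singletons is $\theta$, and the expected number of variants is asymptotic to $\theta\log N$. The denominator of $\Pi(\beta)$ is at most $2\theta$, and is asymptotic to $\theta\log2$ for each $\beta$. By dominated convergence, the completeness equals $\int_0^1\Pi(\beta)\,d\beta+o(1)$. Theorems 2 and 3 give the result. ∎
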